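# The Chvátal Rank of Periodic Timetabling Can Grow with the Period Time and the Square of the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds of Chvátal–Gomory cuts the standard integer program for the Periodic Event Scheduling Problem (PESP) can require. Instances are connected and have $n$ events, $m$ arcs, period time $T$, and integer bounds with spans less than $T$. Liebchen and Swarat gave an instance of Chvátal rank at least $T/2$, and infeasible instances that survive one round but not two. We strengthen both results.

First, for every $T\ge 9$ we obtain arbitrarily large instances with $m\le 3n$ and rank $\Omega(n^2T)$. If the model confines the event times to $[0,T-1]$, the rank is always $O(n^2T+m^2)$, so the worst case is $\Theta(m^2T)$ for all $T\ge9$. With free event times the rank is $O(n^2T+m^3\log m)$, so the worst case is $\Theta(m^2T)$ for $T\ge m\log m$.

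Second, for every $T\ge5$ there are infeasible instances that survive $\Omega(m)$ rounds, even of split cuts. With bounded event times, $m+1$ Chvátal rounds always certify infeasibility.

## 1 Introduction

Periodic timetables in public transport are commonly modeled by the Periodic Event Scheduling Problem (PESP) of Serafini and Ukovich [19], and timetables computed from this model have gone into service [11]. The linear relaxation of its integer program is very weak. Exact methods therefore depend on cutting planes, such as the cycle inequalities of Odijk [16] and the change-cycle inequalities of Nachtigall [15]. The Chvátal rank measures how many rounds of cuts separate the relaxation from its integer hull.

Liebchen and Swarat [12] began the study of this rank for PESP. They gave an instance on two events whose rank is at least $T/2$, where $T$ is the period time. They also gave infeasible instances on wheel graphs whose first Chvátal closure is nonempty and whose second is empty. Later, Lindner and Liebchen [13] unified the two classes of inequalities above as flip inequalities. Lindner and Masing [14] proved that these describe the first split closure of the mixed-integer model. We know of no lower bound for PESP beyond $T/2$, and of no upper bound specific to it.

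More is known for polytopes in the $d$-dimensional 0/1 cube. Eisenbrand and Schulz [9] bounded their rank by $O(d^2\log d)$. Rothvoß and Sanità [17] gave examples of rank $\Omega(d^2)$, and Del Pia [8] recently proved the matching upper bound. We use several ideas from this line of work. Its results do not settle the question for PESP, where the event times range over $T$ values and all constraints have a prescribed form.

In Section 4 we show that the period time and the square of the network size enter the rank as a product. For every $T\ge9$ there are instances with $n$ events, at most $3n$ arcs, and rank $\Omega(n^2T)$. Section 5 gives upper bounds for two versions of the model. The outcome is our main result, Corollary 1: the largest rank of an instance with at most $m$ arcs is $\Theta(m^2T)$. This holds for all $T\ge9$ if the event times are bounded to one period, and for $T\ge m\log m$ if they are free.

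In Section 6 we turn to infeasible instances. For every $T\ge5$ we replace the wheels by instances whose $k$-th split closure, and hence $k$-th Chvátal closure, is nonempty for some $k=\Omega(m)$. With bounded event times this order is best possible.

## 2 Two IPs for PESP

An instance consists of a weakly connected digraph $D=(V,A)$ without loops, an integer $T\ge2$, and integer bounds with
$$0\le \ell_a<T,\qquad \ell_a\le u_a\le \ell_a+T-1\qquad(a\in A).$$
This is the usual normalization, see [14]. Parallel arcs are allowed. We write $n=|V|$ and $m=|A|$, so $n\le m+1$, and we assume $m\ge2$.

The variables are the event times $\pi\in\mathbb Z^V$ and the offsets $p\in\mathbb Z^A$. The *tension* of an arc $a=(i,j)$ is $x_a=\pi_j-\pi_i+Tp_a$. We consider the relaxations
$$P=\{(\pi,p)\in\mathbb R^V\times\mathbb R^A\mid \ell\le x\le u\},\qquad \hat P=\{(\pi,p)\in P\mid 0\le\pi_i\le T-1\ \ \forall i\in V\}.$$
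In [12] the model is stated with bounds on $\pi$, which are then dropped for the study of closures. Since the rank may depend on this choice, we treat both versions. The integer hull of a polyhedron $K$ is denoted by $K_I$.

**Lemma 1 (cf. [12, 16]).** *Every point of $P$ with integer $p$ lies in $P_I$. The same holds for $\hat P$ and $\hat P_I$.*

*Proof.* For fixed integer $p$, the constraints on $\pi$ form a totally unimodular system with integer right-hand side. □

## 3 Chvátal Closures

The Chvátal closure $K'$ of a rational polyhedron $K$ consists of the points $v\in K$ that satisfy $f(v)\le\lfloor\max_K f\rfloor$ for all integer linear forms $f$ bounded above on $K$. Put $K^{(0)}=K$ and $K^{(k+1)}=(K^{(k)})'$. The *Chvátal rank* of $K$ is the least $k$ with $K^{(k)}=K_I$.

We use the following standard facts [18, Ch. 23]. The closure is again a rational polyhedron. It is monotone under inclusion and commutes with unimodular changes of coordinates. For each face $F$ of $K$ we have $F'=F\cap K'$.

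**Lemma 2.** *Let $K$ be a rational polytope and $f$ an integer linear form.*

*(a) If $f(K)$ contains at most one integer, then $f$ takes only integer values on $K'$.*

*(b) Suppose that $f\le\beta$ on $K$ with $\beta\in\mathbb Z$, and that $G=\{v\in K\mid f(v)=\beta\}$ has $G'=\emptyset$. Then $f\le\beta-1$ on $K^{(2)}$.*

*Proof.* For (a), note that $\lceil\min_K f\rceil\le f\le\lfloor\max_K f\rfloor$ on $K'$. For (b), we have $K'\cap G=G'=\emptyset$. Thus $K'$ is empty or $\max_{K'}f<\beta$, and we round once more. □

The *split closure* of $K$ is
$$\operatorname{SC}(K)=\bigcap_f\operatorname{conv}\{v\in K\mid f(v)\in\mathbb Z\},$$
where $f$ ranges over all integer linear forms. It is contained in $K'$. Flip inequalities, and in particular change-cycle inequalities, are valid for $\operatorname{SC}(P)$ by [14, Theorem 3.1].

## 4 A Lower Bound on the Rank

We follow the scheme of Rothvoß and Sanità [17]. We track a point on a ray that leaves the integer hull, and show that every cut which removes it has a large coefficient along the ray. Such a cut can push the point back only a short distance.

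The new part is a construction that achieves this with linearly many PESP constraints and gains the factor $T$. It contains a switch with three positions. In each position, certain blocks of events can be shifted independently by $\Theta(T)$ time units. A useful cut must then have coefficient sum close to zero on the blocks of all three positions.

### 4.1 Three Families of Blocks

Fix an integer $R\ge12$ and put $r=24R$. Let $b\in\{0,1\}^r$ satisfy $b_i=0$ for all odd $i$. There are $2^{12R}$ such vectors. Let $U=U^+\cup U^-$ with
$$U^+=\{s_i,q_i\mid 1\le i\le r\},\qquad U^-=\{s_i',q_i',q_i''\mid 1\le i\le r\}.$$
We define three families of subsets of $U$, called *blocks*. Within each family the blocks are disjoint.

- $\mathcal S_0$ consists of $\{s_i,s_i'\}$ and $\{q_i,q_i'\}$ for $i\le r$.
- $\mathcal S_1$ consists of $\{s_i',s_{i+1}\}$ for $i<r$ and $\{q_i,q_i''\}$ for $i\le r$.
- $\mathcal S_2$ consists of $Z_1,\dots,Z_r$. The block $Z_i$ contains $q_i'$ and $q_i''$, also $q_{i+1}$ if $i<r$, and also $s_i$ if $b_i=1$.

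For $c\in\mathbb R^U$ write $c(S)=\sum_{i\in S}c(i)$, and put
$$\rho(c)=\sum_{k=0}^2\sum_{S\in\mathcal S_k}|c(S)|.$$

Let $\theta_{r+1}=0$ and $\theta_i=(\theta_{i+1}+b_i)/2$. Define $w\in\mathbb R^U$ by
$$w(s_i)=1,\qquad w(s_i')=-1,\qquad w(q_i)=\theta_i,\qquad w(q_i')=w(q_i'')=-\theta_i.$$
Then $w\ge0$ on $U^+$, $w\le0$ on $U^-$, and $w(S)=0$ for every block $S$. The next lemma shows that small integer vectors cannot imitate $w$.

**Lemma 3.** *The vector $b$ can be chosen such that every $c\in\mathbb Z^U$ with $c(s_1)>2\rho(c)$ satisfies $c(s_1)>2^R$ or $\rho(c)>R$.*

*Proof.* Call $b$ bad if some $c\in\mathbb Z^U$ satisfies $2\rho(c)<\lambda\le2^R$ and $\rho(c)\le R$, where $\lambda=c(s_1)$. Given such a $c$, put $\lambda_i=c(s_i)$, $\varphi_i=c(q_i)$ and $\varphi_{r+1}=0$. Consider the integers
$$\begin{aligned}
\delta_i&=\lambda_{i+1}-\lambda_i=c(\{s_i',s_{i+1}\})-c(\{s_i,s_i'\})&&(i<r),\\
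\sigma_i&=\varphi_{i+1}+b_i\lambda_i-2\varphi_i=c(Z_i)-c(\{q_i,q_i'\})-c(\{q_i,q_i''\})&&(i\le r).
\end{aligned}$$
No block occurs twice here, so $\|(\delta,\sigma)\|_1\le\rho(c)$. In particular $\lambda/2<\lambda_i<3\lambda/2$ for all $i$. A telescoping sum gives
$$\sum_{i\text{ even}}2^{-i}\lambda_ib_i=\varphi_1+\sum_{i=1}^r2^{-i}\sigma_i. \tag{1}$$
It follows that $|\varphi_1|\le\lambda/2+\rho(c)/2<\lambda$.

For even $i$ we have
$$2^{-i}\lambda_i>2^{-i}\lambda/2>\sum_{j>i,\ j\text{ even}}2^{-j}\lambda_j.$$
Hence the left-hand side of (1), together with the $\lambda_i$, determines $b$. So a bad $b$ is determined by the tuple $(\lambda,\varphi_1,\delta,\sigma)$.

There are at most $2\cdot4^R$ pairs $(\lambda,\varphi_1)$. The number of vectors in $\mathbb Z^{2r-1}$ of $\ell_1$-norm at most $R$ is at most
$$33^R\Big(\sum_{k\in\mathbb Z}33^{-|k|}\Big)^{2r}=33^R(17/16)^{48R}<(33\cdot19)^R.$$
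Thus fewer than $2\cdot2508^R<2^{12R}$ vectors $b$ are bad. □

From now on we fix $b$ as in Lemma 3.

### 4.2 The Instance

Let $T\ge9$, $h=\lfloor(T-3)/6\rfloor$ and $g=2h+1$. Then $h\ge1$, $h\ge T/14$ and $3g\le T$. The events are the elements of $U$ and two further events $o^+$ and $o^-$. There are three kinds of arcs.

- Three *switch arcs* $a_0,a_1,a_2$ lead from $o^+$ to $o^-$, with intervals $[0,2g]$, $[g,T]$ and $[2g,T+g]$.
- *Anchor arcs* lead from $o^+$ to each event of $U^+$ and from $o^-$ to each event of $U^-$, with interval $[0,h]$. We write $t_i$ for the tension of the anchor arc entering $i$.
- For each $S\in\mathcal S_k$, $i\in S\cap U^+$ and $j\in S\cap U^-$ there is a *link arc* $(i,j)$ of *type* $k$, with interval $[kg,\,kg+T-h-1]$.

Thus $n=5r+2$ and $m\le12r+2<3n$. Call $t\in[0,h]^U$ *$\kappa$-admissible* if $t_i\le t_j$ for all link arcs $(i,j)$ of type $\kappa$. Below, $[\kappa<k]$ is $1$ if $\kappa<k$ and $0$ otherwise.

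Consider an integer point of $P$. The switch arcs force $x_{a_0}=\kappa g$ for some *position* $\kappa\in\{0,1,2\}$, and
$$p_{a_k}-p_{a_0}=[\kappa<k]\qquad(k=1,2). \tag{2}$$
The tension of a link arc $(i,j)$ is congruent to $\kappa g+t_j-t_i$ modulo $T$. A link arc of type $\kappa$ therefore excludes $t_j-t_i\in[-h,-1]$. So $t$ is $\kappa$-admissible.

Conversely, let $t$ be a real $\kappa$-admissible vector. Define a point $v(\kappa,t)$ by
$$\pi_{o^+}=0,\qquad \pi_{o^-}=\kappa g,\qquad \pi_i=t_i\ \ (i\in U^+),\qquad \pi_j=\kappa g+t_j\ \ (j\in U^-).$$
Its offset is $0$ on the anchor arcs, and $[\kappa<k]$ on $a_k$ and on the link arcs of type $k$.

The event times lie in $[0,T-1]$. The switch arcs, the anchor arcs and the link arcs of type $\kappa$ are satisfied. For $k\ne\kappa$ we have $(\kappa-k)g+T[\kappa<k]\in[g,T-g]$. Hence every link arc $a$ of type $k\ne\kappa$ satisfies
$$x_a-kg\in[h+1,\,T-h-1]. \tag{3}$$
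By Lemma 1, $v(\kappa,t)\in\hat P_I$.

Let $t^\kappa$ equal $h/2$ on the events covered by $\mathcal S_\kappa$, $h$ on the other events of $U^+$, and $0$ on the other events of $U^-$. Let $y(\varepsilon)$ be the point obtained from $\frac13\sum_{\kappa}v(\kappa,t^\kappa)$ by increasing $\pi_{s_1}$ by $\varepsilon$. For a linear form $f$ in $(\pi,p)$, let $c_f\in\mathbb R^U$ be its vector of coefficients of the variables $\pi_i$, $i\in U$.

**Lemma 4.**

*(a) $y(\varepsilon)\notin P_I$ for all $\varepsilon>0$.*

*(b) $y(h/12)\in\hat P$.*

*(c) Every linear form $f$ satisfies $\max_{\hat P_I}f\ge f(y(0))+h\rho(c_f)/6$.*

*Proof.* (a) Let $t$ be $\kappa$-admissible and $S\in\mathcal S_\kappa$. Choose $\tau$ with $t_i\le\tau\le t_j$ for all $i\in S\cap U^+$ and $j\in S\cap U^-$. Then $\sum_{i\in S}w(i)t_i\le\tau w(S)=0$, with equality for $t^\kappa$. On the uncovered events, $t^\kappa$ is optimal coordinatewise. Hence $w^{\mathsf T}t\le w^{\mathsf T}t^\kappa$.

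Suppose $y(\varepsilon)$ is a convex combination of integer points of $P$. By (2), each position has total weight $1/3$. So the anchor tensions of $y(\varepsilon)$ satisfy $w^{\mathsf T}t\le\frac13\sum_\kappa w^{\mathsf T}t^\kappa$. But their value exceeds the right-hand side by $\varepsilon$.

(b) We have $y(0)\in\hat P$. Since $b_1=0$, the only block containing $s_1$ is $\{s_1,s_1'\}\in\mathcal S_0$. So $s_1$ is incident with one anchor arc and one link arc. At $y(0)$ we have $\pi_{s_1}=t_{s_1}=5h/6$. By (3), the link arc has tension at least $2(h+1)/3$. Raising $\pi_{s_1}$ by $h/12$ therefore violates no bound.

(c) In each $t^\kappa$, move every block $S\in\mathcal S_\kappa$ from $h/2$ to $h$ if $c_f(S)\ge0$, and to $0$ otherwise. The vector stays $\kappa$-admissible, and $f(v(\kappa,\cdot))$ grows by $\frac h2\sum_{S\in\mathcal S_\kappa}|c_f(S)|$. Now average over $\kappa$. □

**Theorem 1.** *For all integers $T\ge9$ and $R\ge12$ there is an instance with period time $T$, $n=120R+2$ events and $m\le288R+2$ arcs for which both $P$ and $\hat P$ have Chvátal rank greater than $R^2T/336$.*

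*Proof.* Let $K$ be a rational polytope containing $\hat P_I$ and $y(\varepsilon)$, where
$$\frac{hR}{6\cdot2^R}\le\varepsilon\le\frac h{12}. \tag{4}$$
We claim that $y(\varepsilon')\in K'$ for $\varepsilon'=(1-\frac6{hR})\varepsilon$.

Let $f$ be an integer linear form, and write $\lambda=c_f(s_1)$ and $\rho=\rho(c_f)$. If $\lambda\varepsilon'\le h\rho/6$, then Lemma 4(c) gives
$$f(y(\varepsilon'))\le\max_{\hat P_I}f\le\lfloor\max_Kf\rfloor.$$
Otherwise $\lambda>h\rho/(6\varepsilon)\ge2\rho$. By Lemma 3 we have $\lambda>2^R$ or $\rho>R$. In both cases $\lambda>hR/(6\varepsilon)$, where the first case uses (4). Hence $\lambda(\varepsilon-\varepsilon')>1$, and
$$f(y(\varepsilon'))<f(y(\varepsilon))-1<\lfloor\max_Kf\rfloor.$$
This proves the claim.

Put $\varepsilon_k=\frac h{12}(1-\frac6{hR})^k$. We have $1-s\ge4^{-s}$ for $s\in[0,\frac12]$, and $2^{R/2}\ge2R$. So for $k\le hR^2/24$,
$$\varepsilon_k\ge\frac h{12}\,2^{-R/2}\ge\frac{hR}{6\cdot2^R}.$$
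Lemma 4(b) and the claim give $y(\varepsilon_k)\in\hat P^{(k)}\subseteq P^{(k)}$ for all these $k$. By Lemma 4(a), the point lies in neither $P_I$ nor $\hat P_I$. Both ranks thus exceed $hR^2/24\ge R^2T/336$. □

*Remark 1.* These instances are easy to solve. Minimizing a linear function of the tensions takes three totally unimodular linear programs, one for each position. We have not optimized the constants, and the smallest instance in Theorem 1 has 1442 events.

## 5 Upper Bounds on the Rank

As in [9], we derive a valid inequality through a sequence of increasingly accurate integer approximations of its normal vector. We first bound the total error of such a sequence. We then bound the number of rounds needed to remove this error in each of the two models.

### 5.1 Approximating a Normal Vector

Split the $d$ coordinates of $\mathbb R^d$ into two groups of sizes $d_1$ and $d_2$, with weights $w_1,w_2\ge2$. Let $\|\cdot\|$ be the $\ell_1$-norm in which the coordinates of group $i$ have weight $w_i$.

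Rothvoß and Sanità [17] suggested that Dirichlet's approximation theorem could improve the bound of [9], and Del Pia [8] obtained the improvement for the 0/1 cube. The following lemma is a weighted pigeonhole argument in that spirit.

**Lemma 5.** *For each $c\in\mathbb Z^d\setminus\{0\}$ there are integer vectors $c^0=0,c^1,\dots,c^J=c$ with $J=\lceil\log_4\|c\|\rceil+1$, and numbers $\mu_j\in[0,8]$, such that the vectors $e^j=c^j-\mu_jc^{j-1}$ satisfy*
$$\sum_{j=1}^J\|e^j\|\le36\,(d_1^2w_1+d_2^2w_2).$$

*Proof.* For $0\le j\le J$ let $I_j=[\frac23 4^{j-J},\frac43 4^{j-J}]$. Let $\eta_j$ be the minimum of $\|\lambda c-z\|$ over $\lambda\in I_j$ and $z\in\mathbb Z^d$, attained at $(\lambda_j,c^j)$. We may take $\lambda_J=1$ and $c^J=c$. Since $\|\lambda c\|\le\frac13$ on $I_0$, we have $c^0=0$. With $\mu_j=\lambda_j/\lambda_{j-1}\le8$ we get $\|e^j\|\le\eta_j+8\eta_{j-1}$. It remains to show $\sum_j\eta_j\le4\sum_id_i^2w_i$, where an empty group is ignored.

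For $\eta>0$ let $N_\eta=\{j\mid\eta_j>\eta\}$. Partition the torus $\mathbb R^d/\mathbb Z^d$ into cells by cutting each coordinate of group $i$ into $\lceil2d_iw_i/\eta\rceil$ equal parts. Every cell has diameter at most $\eta$.

To each $S\subseteq N_\eta$ assign the point $(\sum_{j\in S}4^{j-J})\,c$ of the torus. For two different subsets, the absolute difference of the multipliers lies in $I_j$, where $j$ is the largest index on which the subsets differ. Since $\eta_j>\eta$, the two points lie in different cells. Therefore
$$|N_\eta|\le\sum_id_i\log_2\lceil2d_iw_i/\eta\rceil.$$
Using $\int_0^1\log_2(1+1/s)\,ds=2$, we obtain
$$\sum_j\eta_j=\int_0^\infty|N_\eta|\,d\eta\le\sum_id_i\cdot2d_iw_i\cdot2. \qquad□$$

Let $X$ be a box whose sides in group $i$ have length at most $w_i$. Let $Q\subseteq X$ be a nonempty polytope with integer vertices, and put
$$\operatorname{gap}_c(v)=c^{\mathsf T}v-\max_{y\in Q}c^{\mathsf T}y.$$
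If $y\in Q$ maximizes $c^{j-1}$, then $\operatorname{gap}_{c^j}(v)\le(c^j)^{\mathsf T}(v-y)$. Hence
$$\operatorname{gap}_{c^j}(v)\le\mu_j\operatorname{gap}_{c^{j-1}}(v)+\|e^j\|\qquad\text{for all }v\in X. \tag{5}$$
By Cramer's rule, $Q$ is described by inequalities $\operatorname{gap}_c\le0$ with integer vectors $c$ whose entries are at most $(dW)^d$ in absolute value, where $W=\max(w_1,w_2)$. We call these the *defining* vectors. For them, $J=O(d\log(dW))$.

### 5.2 Bounded Event Times

The next proof adapts the induction over the faces of the cube from [2, 9]. One induction covers the whole sequence of approximations, so the dimension is paid for only once.

**Theorem 2.** *The Chvátal rank of $\hat P$ is $O(n^2T+m^2)$. If the instance is infeasible, then $\hat P^{(m+1)}=\emptyset$.*

*Proof.* On $\hat P$ we have $-1<p_a<3$. Hence $K=\hat P^{(1)}$ lies in the box $X=[0,T-1]^V\times[0,2]^A$. Let $Q=\hat P_I$. A *$k$-face* is a face of $X$ obtained by fixing all but $k$ of the offsets to $0$ or $2$. The $(k-1)$-faces contained in it are its *subfaces*. Lemmas 1 and 2(a) yield the following.

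(∗) If a rational polytope $G\subseteq K$ lies in a $k$-face and meets none of its subfaces, then $G'\subseteq Q$.

Indeed, each free offset takes its values on $G$ in the open interval $(0,2)$, so $p$ is integer on $G'$.

Suppose $Q=\emptyset$. By Lemma 1, $K$ meets no $0$-face. Applying (∗) inductively to $G=K^{(k-1)}\cap F$ shows that $K^{(k)}$ meets no $k$-face $F$. Thus $K^{(m)}=\emptyset$.

Now let $Q\ne\emptyset$. Apply Lemma 5 to a defining vector $c$, with $(d_1,w_1)=(n,T)$ and $(d_2,w_2)=(m,2)$. Form a list of inequalities that starts with $0\le0$. For $j=1,\dots,J$, append
$$\operatorname{gap}_{c^j}\le s\qquad\text{for }s=\lfloor\|e^j\|\rfloor,\dots,1,0.$$
Write the list as $f_i\le\beta_i$ for $i=0,\dots,N$. These inequalities have integer data and are valid for $Q$. The last one is $\operatorname{gap}_c\le0$, and $N\le J+36(n^2T+2m^2)$. By (5), at every point of $X$ the inequality $f_{i-1}\le\beta_{i-1}$ implies $f_i\le\beta_i+1$.

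We show by induction on $i+k$ that $f_i\le\beta_i$ holds on $K^{(2(i+k))}\cap F$ for every $k$-face $F$. This is trivial for $i=0$, and it follows from Lemma 1 for $k=0$.

Otherwise let $L=K^{(2(i+k-1))}\cap F$. The hypothesis for $(i-1,k)$ gives $f_i\le\beta_i+1$ on $L$. The hypothesis for $(i,k-1)$ shows that $G=\{v\in L\mid f_i(v)=\beta_i+1\}$ meets no subface of $F$. By (∗) we have $G'\subseteq G\cap Q=\emptyset$. Lemma 2(b) now gives $f_i\le\beta_i$ on $L^{(2)}=K^{(2(i+k))}\cap F$.

So every defining inequality holds after $1+2(N+m)$ rounds. Finally, $J=O(m\log(mT))=O(m^2+T)$. □

### 5.3 Free Event Times

In $P$ the offsets are unbounded, and the induction over faces is not available. We replace it by a convex potential on the space of circulations. Bhardwaj and Narayanan [1] used a different convex potential to bound the split rank of general polyhedra.

Fix a spanning tree of $D$ and a root. For a non-tree arc $a$, let $\gamma^a$ be the incidence vector of its fundamental circuit, oriented along $a$. Put $z_a=(\gamma^a)^{\mathsf T}p=(\gamma^a)^{\mathsf T}x/T$.

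The time of the root, the offsets and tensions of the tree arcs, and $z$ form a new coordinate system. The change of coordinates is integer in both directions. The tension vector depends only on the tree tensions and $z$. Hence $P$ becomes $\mathbb R^n\times P_0$ for a polytope $P_0\subseteq\mathbb R^m$, and $P_0$ has the same rank as $P$.

Let $Q=(P_0)_I$. By Lemma 1, every point of $P_0$ with integer $z$ lies in $Q$. The polytope $P_0$ lies in a box with sides at most $T$ for the $n-1$ tree tensions and at most $n$ for the remaining coordinates.

For $v\in P_0$ with tension vector $x(v)$, let $\xi(v)$ be the orthogonal projection of $\frac1T\big(x(v)-\frac{\ell+u}2\big)$ onto the space of circulations. Then $\|\xi(v)\|_2^2\le m/4$. For $c\in\mathbb Z^m$ define
$$\Phi(v)=c^{\mathsf T}v+4m\|\xi(v)\|_2^2,\qquad\text{so that}\qquad c^{\mathsf T}v\le\Phi(v)\le c^{\mathsf T}v+m^2. \tag{6}$$

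**Lemma 6.** *Let $K\subseteq P_0$ be a rational polytope. If $\Phi\le\beta$ on $K$ and $\Phi\le\beta-1$ on $Q$, then $\Phi\le\beta-\frac12$ on $K^{(3)}$.*

*Proof.* Let $y\in K$ with $\Phi(y)>\beta-\frac12$. By the integrality of network flows, there is an integer circulation $\zeta$ such that all entries of $e=\zeta-8m\,\xi(y)$ lie in $[-1,1]$. The form
$$f(v)=c^{\mathsf T}v+\zeta^{\mathsf T}x(v)/T$$
is integer, because its second term equals $\sum_a\zeta_az_a$, summed over the non-tree arcs.

For $v\in K$ put $\Delta=\xi(v)-\xi(y)$ and $s=\sqrt m\,\|\Delta\|_2$. Since $\zeta$ is a circulation, $\zeta^{\mathsf T}\Delta=\zeta^{\mathsf T}(x(v)-x(y))/T$. Also $|e^{\mathsf T}\Delta|\le s$. Expanding the square gives
$$\tfrac12>\Phi(v)-\Phi(y)=f(v)-f(y)-e^{\mathsf T}\Delta+4s^2\ge f(v)-f(y)+4s^2-s. \tag{7}$$
As $4s^2-s\ge-\frac1{16}$, we have $f<f(y)+1$ on $K$. Hence $f\le k$ on $K'$, where $k=\lceil f(y)\rceil$.

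Let $G=\{v\in K'\mid f(v)=k\}$. For $v\in G$, (7) gives $\Phi(v)\ge\Phi(y)-\frac1{16}>\beta-1$. So $G\cap Q=\emptyset$.

For $v\in G$, (7) also gives $4s^2-s<\frac12$, that is, $s<\frac12$. Consequently, for all non-tree arcs $a$,
$$|z_a(v)-z_a(y)|=|(\gamma^a)^{\mathsf T}\Delta|\le s<\tfrac12.$$
By Lemma 2(a), $z$ is integer on $G'$. Hence $G'\subseteq G\cap Q=\emptyset$. Lemma 2(b) gives $f\le k-1<f(y)$ on $K^{(3)}$, so $y\notin K^{(3)}$. □

**Theorem 3.** *The Chvátal rank of $P$ is $O(n^2T+m^3\log m)$. If the instance is infeasible, then $P^{(6m^2+3)}=\emptyset$.*

*Proof.* If $Q=\emptyset$, take $c=0$. Then $0\le\Phi\le m^2$, and $2m^2+1$ applications of Lemma 6 leave no point.

Let $Q\ne\emptyset$. By (6) and repeated use of Lemma 6, the following holds for every integer vector $c$ and every $\Gamma\ge0$. If $\operatorname{gap}_c\le\Gamma$ on a rational polytope $K\subseteq P_0$, then $\operatorname{gap}_c\le m^2+1$ on $K^{(6\lceil\Gamma\rceil)}$.

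Now let $c$ be a defining vector of $Q$. Apply Lemma 5 to $(m^2+2)c$, with $(d_1,w_1)=(n-1,T)$ and $(d_2,w_2)=(m-n+1,n)$. Here $J=O(m\log(mT))$.

Once $\operatorname{gap}_{c^{j-1}}\le m^2+1$ holds, (5) gives $\operatorname{gap}_{c^j}\le8(m^2+1)+\|e^j\|$. After $O(m^2+\|e^j\|)$ more rounds we have $\operatorname{gap}_{c^j}\le m^2+1$. For $j=J$ this means $\operatorname{gap}_c<1$, and one further round gives $\operatorname{gap}_c\le0$.

The total number of rounds is
$$O(Jm^2+n^2T+m^2n)=O(n^2T+m^3\log(mT)).$$
If $T\le m^4$, then $\log(mT)=O(\log m)$. Otherwise $m^3\log T\le T^{3/4}\log T=O(T)$. □

Combining Theorems 1–3 gives the main result. All implied constants are absolute.

**Corollary 1.** *Let $m$ be sufficiently large, and consider the instances with period time $T$ and at most $m$ arcs.*

*(a) For every $T\ge9$, the largest Chvátal rank of $\hat P$ is $\Theta(m^2T)$.*

*(b) For every $T\ge m\log m$, the largest Chvátal rank of $P$ is $\Theta(m^2T)$.*

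## 6 Infeasible PESP Instances from Cubic Graphs

The wheel instances of [12] are refuted in the second closure. To obtain instances that survive linearly many rounds, we embed Tseitin's parity contradictions into PESP.

Let $H$ be a simple 2-edge-connected cubic graph with edge set $E$. Give its vertices charges in $\{0,1\}$ with odd sum. No $y\in\{0,1\}^E$ satisfies, at every vertex, the condition that the sum of $y$ over the incident edges is congruent to the charge modulo 2.

A *literal* is a function $y_e$ or $1-y_e$. The parity condition at a vertex is expressed by four *clauses* $L_1+L_2+L_3\ge1$, one for each forbidden assignment of its three edges. Let $Y\subseteq[0,1]^E$ be the polytope defined by all clauses.

Linear rank bounds for such polytopes are due to Buresh-Oppenheim et al. [5] for Chvátal cuts, and to Dash and Dubey [7] for split cuts. The bound in [7] assumes edge expansion greater than 2, which large cubic graphs do not have. We therefore prove the variant that we need, using their half-integral points.

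**Lemma 7.** *If $H$ has treewidth $\omega$, then $\operatorname{SC}^{\omega-2}(Y)\ne\emptyset$.*

*Proof.* For $y\in\{0,\frac12,1\}^E$, let $H_y$ be the spanning subgraph formed by the edges of value $\frac12$. The *parity* of a vertex is its charge plus the number of incident edges of value $1$, modulo 2. The parity of a component of $H_y$ is the sum over its vertices.

Call $y$ *$k$-good* if $H_y$ has no bridge and has exactly one odd component, and this component has treewidth at least $k+2$. The all-$\frac12$ vector is $(\omega-2)$-good. We show by induction that $k$-good points lie in $\operatorname{SC}^k(Y)$.

Let $y$ be $0$-good. Each vertex either meets at least two edges of value $\frac12$ or is an even component by itself. In both cases its clauses hold, so $y\in Y$.

Let $y$ be $k$-good with $k\ge1$, and let $c\in\mathbb Z^E$. It suffices to write $y$ as a convex combination of $(k-1)$-good points with integer $c$-value. If $c^{\mathsf T}y\in\mathbb Z$, we use $y$ itself. Otherwise the sum of $c_e$ over the edges of $H_y$ is odd.

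Call two edges of $H_y$ equivalent if they lie on the same circuits of $H_y$. Some equivalence class $Z$ has an odd sum of coefficients. Let $C$ be the component containing $Z$, and let $e\in Z$. The bridges of $C-e$ are the edges of $Z\setminus\{e\}$, and each of them separates the ends of $e$. Thus $C-Z$ consists of $|Z|$ bridgeless components, which $Z$ joins in a ring. For $|Z|=1$ the ring is a loop.

Prescribe parities for these components whose sum is the parity of $C$. Exactly two 0/1 assignments to $Z$ realize them, and these two are complementary. The resulting points have average $y$. They have integer $c$-value, since the coefficients of the remaining edges of value $\frac12$ have an even sum.

If $C$ is even, we make all new components even. If $C$ is odd, we make exactly one of them odd, namely one of largest treewidth. The graph $C-e$ then has treewidth at least $k+1\ge2$, and deleting its bridges does not lower this value. In both cases the two points are $(k-1)$-good. □

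Now let $T\ge5$. Our instance has an event $o$, two events $\langle L\rangle$ and $\langle2L\rangle$ for each literal $L$, and an event $\langle C\rangle$ for each clause $C=(L_1,L_2,L_3)$. Table 1 lists the arcs. Define an affine map $\psi\colon y\mapsto(\pi,p)$ by the offsets in the table and by
$$\pi_o=0,\qquad\pi_{\langle L\rangle}=L,\qquad\pi_{\langle2L\rangle}=2L,\qquad\pi_{\langle C\rangle}=L_1+2L_2.$$
All coefficients of $\psi$, including the constant terms, are integers.

**Table 1.** Rows 1–3 apply to each literal, row 4 to each edge, and rows 5–7 to each clause.

| | arc | interval | offset under $\psi$ | tension under $\psi$ |
|---|---|---|---|---|
| 1 | $(o,\langle L\rangle)$ | $[0,1]$ | $0$ | $L$ |
| 2 | $(\langle L\rangle,\langle2L\rangle)$ | $[0,1]$ | $0$ | $L$ |
| 3 | $(o,\langle2L\rangle)$ | $[2,T]$ | $1-L$ | $2L+T(1-L)$ |
| 4 | $(\langle1-y_e\rangle,\langle y_e\rangle)$ | $[1,T-1]$ | $1-y_e$ | $y_e+(T-1)(1-y_e)$ |
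| 5 | $(\langle L_1\rangle,\langle C\rangle)$ | $[2,T]$ | $1-L_2$ | $2L_2+T(1-L_2)$ |
| 6 | $(\langle2L_2\rangle,\langle C\rangle)$ | $[0,1]$ | $0$ | $L_1$ |
| 7 | $(\langle1-L_3\rangle,\langle C\rangle)$ | $[0,3]$ | $0$ | $L_1+2L_2+L_3-1$ |

**Lemma 8.** *This instance is infeasible, and $\psi(\operatorname{SC}^k(Y))\subseteq\operatorname{SC}^k(\hat P)$ for all $k\ge0$.*

*Proof.* Suppose that $P$ has an integer point. Normalize $\pi_o=0$ and read all times modulo $T$. Rows 1–3 force $(\pi_{\langle L\rangle},\pi_{\langle2L\rangle})\in\{(0,0),(1,2)\}$. By row 4, complementary literals receive different values. We thus obtain a 0/1 assignment, and it violates some clause $C$.

For this clause, row 6 gives $\pi_{\langle C\rangle}\in\{0,1\}$, and row 5 excludes the value $1$. The tension in row 7 is then congruent to $-1$. This is impossible for $T\ge5$.

The last column of Table 1 shows that $\psi(Y)\subseteq\hat P$. Only the lower bound in row 7 uses a clause inequality. For every integer linear form $f$, the function $f\circ\psi$ is an integer linear form plus an integer constant. By the definition of the split closure, the inclusion therefore passes from each round to the next. □

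**Theorem 4.** *There is a constant $\alpha>0$ with the following property. For every $T\ge5$ and all sufficiently large $m$, some infeasible instance with period time $T$ and at most $m$ arcs has $\operatorname{SC}^k(\hat P)\ne\emptyset$ for $k=\lfloor\alpha m\rfloor$. In particular, $\hat P^{(k)}$ and $P^{(k)}$ are nonempty.*

*Proof.* Almost all cubic graphs on an even number $\nu$ of vertices are 3-connected [4] and have edge expansion at least a positive constant [3]. Cubic graphs with such expansion have treewidth $\Omega(\nu)$ [10]. For such a graph $H$, the instance has $7\cdot\frac{3\nu}2+3\cdot4\nu=\frac{45}2\nu$ arcs. Take $\nu$ as large as $m$ permits, and apply Lemmas 7 and 8. □

By Theorem 2, the worst-case number of Chvátal rounds needed to refute an infeasible instance with bounded event times is therefore $\Theta(m)$, for every $T\ge5$.

## 7 Conclusions

With bounded event times, the worst-case Chvátal rank of PESP is $\Theta(m^2T)$ for all $T\ge9$. For infeasible instances it is $\Theta(m)$ for all $T\ge5$. Both lower bounds also hold with free event times. Thus, for $T\ge5$, no family of cuts of bounded Chvátal or split rank can certify infeasibility in general. This includes the flip inequalities and the multi-circuit cuts of [12].

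Two gaps remain for free event times. If $9\le T<m\log m$, we only know that the worst-case rank lies between $\Omega(m^2T)$ and $O(m^3\log m)$. For infeasible instances with $T\ge5$ it lies between $\Omega(m)$ and $O(m^2)$. All our lower bounds concern the worst case, and we make no claim about the rank of instances from practice.
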